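# Tamed Compositions and Parametric Transport: Optimal Stability and Lower Bounds for Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composition is *tamed*, in Dahmen's sense, if its factors and all its tails have bounded Lipschitz constants in the max-norm. Dahmen approximated tamed sparse compositions, and the characteristics of transport equations built from them, by neural networks of dimension-independent size. His stability bounds blow up as the error $\varepsilon$ decreases. We study how far these results can be improved when skip connections are free, as in his construction.

Suppose that a function on $[-1,1]^d$ has Lipschitz norm at most one and is evaluated to accuracy of order $\eta\varepsilon/d^2$ by a Boolean circuit of size $S$. We approximate it within $\varepsilon$ by a ReLU network of compositional norm at most $1+\eta$ and size $(S+1)\operatorname{poly}(d,1/\eta,\log(1/\varepsilon))$. This gives uniformly stable networks for the characteristics of compositionally sparse fields that are Lipschitz in time. An example shows that replacing factors one by one by Lipschitz-stable networks cannot achieve this in general.

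For the same fields, Dahmen's dimension-independent size exponents are optimal. The matching examples have polynomially many parameters in $1/\varepsilon$. For networks, the lower bound assumes weights that have logarithmic precision or are chosen continuously.

## 1 What this paper is about

**Background:** In high dimensions, low-order smoothness does not make a function cheap to approximate. For parametric transport equations this shows in the rates of [11] and the entropy bounds of [13]. Dahmen [5] therefore measures regularity by approximability through compositions of functions of few variables. Kolmogorov's superposition theorem [10] makes such a notion empty unless the compositions are constrained. His constraint is the *compositional norm*, which bounds the Lipschitz norms of the factors and the Lipschitz constants of all tails.

He proves that characteristics inherit this regularity from the convection field, at a reduced rate. He then obtains deep neural networks (DNNs) by *implanting* a network into each factor. This step loses control of the compositional norm. The bound in [5, Theorem 2.15] is exponential in the number of factors, and the one for characteristics is doubly exponential. Remark 4.4 of [5] suggests that a uniform bound should not be expected in general.

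Networks with a prescribed Lipschitz constant have been studied extensively. Universality under layerwise constraints is proved in [2], rates for constrained networks in [7], and ReLU realizations with the exact Lipschitz constant in [9]. These results concern full smoothness classes and do not preserve the small size that a particular target may allow. Poggio and Fraser [12] pass from efficient computability to compositional sparsity without controlling the compositional norm. Guo [8] determines description lengths for flows in fixed dimension, without parameters.

**Objectives:** We answer three questions.

1. *Can the networks be uniformly stable?* Yes. At polynomial cost, the compositional norm can be brought arbitrarily close to the Lipschitz norm of the target, if that norm is at least one. Implantation does not achieve this in general.
2. *How do compositional classes compare with DNN approximation classes?* This is asked in [5, § 5]. For uniformly Lipschitz functions, and under a mild bound on the weights, the two notions of polynomial approximability coincide.
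3. *Can the dimension-independent exponents in [5, Theorems 4.1 and 4.2] be improved?* No, under the restrictions on the weights stated above.

Several tools are classical. Diagonally shifted grids go back to [10], and averaging over shifts is familiar from [4]. Random choices are fixed by a union bound as in [1]. We use sawtooth maps as in [15] and simulate Boolean gates by minima and maxima as in [16]. The last steps of the lower bounds follow [3, 6, 14]. The main new step is to evaluate an average of rough approximants *one after another*, so that each tail contains at most one unfinished term, and that term has small weight.

**Layout:** Sections 2 and 3 fix the setting. The results are stated in § 4, discussed in § 5 and proved in § 6. Appendix A contains two routine circuit estimates.

**Notational Conventions:** $|\cdot|$ is the max-norm, $|g|_{\rm Lip}$ is the corresponding Lipschitz constant, and $\|g\|_{\rm Lip}=\max\{\|g\|_\infty,|g|_{\rm Lip}\}$. For scalar $g$ on a box, $|g|_{\rm Lip}=\operatorname{ess\,sup}\|\nabla g\|_1$. We write $\operatorname{cl}_\lambda(t)=\max\{-\lambda,\min\{t,\lambda\}\}$ and $\operatorname{cl}=\operatorname{cl}_1$, acting componentwise. Constants in $\lesssim$ never depend on $\varepsilon$, $\eta$, $d$ or $d_y$. Throughout, $0<\varepsilon\le1/2$ and $0<\eta\le1$.

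## 2 Compositions

### 2.1 Tamed Representations and Approximation Classes

A *representation* $\mathbf g=(g^1,\dots,g^n)$ consists of Lipschitz maps $g^\ell:D_{\ell-1}\to D_\ell$ between boxes, with $g^n$ linear. It represents $G_{\mathbf g}=g^n\circ\dots\circ g^1$. It is *$s$-sparse* if each component of each factor is affine or depends on at most $s$ variables. We always take $s\ge2$ and write multilinear maps out as sums and products.

The *complexity* $\mathfrak N(\mathbf g)$ is the sum, over all components, of the number of variables on which the component depends. Components that only copy a variable are not charged. This is the skip-connection convention by which [5] carries the parameters through its iterations. Both our upper and our lower bounds refer to it.

The *compositional norm* of $\mathbf g$ is
$$
\mathcal R(\mathbf g)=\max_{1\le\ell\le n}\max\big\{\|g^\ell\|_{\rm Lip},\ |g^n\circ\dots\circ g^\ell|_{\rm Lip}\big\}.\tag{2.1}
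$$
This is [5, (2.17)], with the full composition included among the tails. The constants are taken over the whole box $D_{\ell-1}$, including states that no input produces.

Suppose the values of $k$ factors are each perturbed by at most $\delta$, within their boxes. A telescoping sum shows that the output moves by at most
$$
k\delta\max\{1,\mathcal R(\mathbf g)\}.\tag{2.2}
$$

We use the growth functions $\gamma(r)=r^\alpha$, called (alg), and $\gamma(r)=e^{\alpha r}$, called (exp), with $\alpha>0$. The class $\mathcal A^{\gamma,s}$ of [5] is defined by finiteness of
$$
\|v\|_{\mathcal A^{\gamma,s}}=\|v\|_\infty+\sup_{N\ge1}\ \inf_{\mathbf g\ s\text{-sparse},\ \mathfrak N(\mathbf g)\le N}\big\{\gamma(N)\|v-G_{\mathbf g}\|_\infty+\mathcal R(\mathbf g)\big\}.
$$
We abbreviate
$$
N(\varepsilon)=\lceil\gamma^{-1}(1/\varepsilon)\rceil,\qquad P(\varepsilon)=N(\varepsilon)/\varepsilon .
$$
Thus $P(\varepsilon)$ has order $\varepsilon^{-(1+\alpha)/\alpha}$ for (alg) and $\varepsilon^{-1}|\log\varepsilon|$ for (exp).

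### 2.2 Networks, Implants and Circuits

A *gate* is a piecewise linear function of at most two variables, realized by a ReLU network whose size is bounded by an absolute constant. A *gate network* $\mathcal N$ is a representation whose components are gates or copies. It is a ReLU DNN with skip connections, and its size $\#\mathcal N$ is proportional to the number of gates.

A *$(\delta,K)$-implantation* into $\mathbf g$ keeps the affine components and the products of two variables. It replaces every other component by a continuous piecewise linear function of the same variables, with uniform error at most $\delta$ and Lipschitz constant at most $K$. The replacements may be ReLU networks of any finite size. This is the procedure of [5, § 2.3], with an arbitrary choice of implants.

Let $v:[-1,1]^d\to[-1,1]$ and $\delta=2^{-b}$. We denote by $S(v,\delta)$ the least size of a Boolean circuit of fan-in two that maps the binary code of each $q\in\delta\mathbb Z^d\cap[-1,1]^d$ to that of a number
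$$
u(q)\in\delta\mathbb Z\cap[-1,1],\qquad |u(q)-v(q)|\le\delta.\tag{2.3}
$$
No stability is required of the circuit.

## 3 Parametric Transport Equations

Let $\mathcal Y=[-1,1]^{d_y}$ with $d_y\ge1$. The characteristics $z=z_a(t,x,y)$ of $\partial_tu+a\cdot\nabla_xu=f$ solve
$$
\dot z=a(t,z,y),\qquad z(0)=x\in\mathbb R^m,\qquad y\in\mathcal Y.
$$
Let $\mathfrak A(B)$ be the set of fields on $[0,T]\times\mathbb R^m\times\mathcal Y$ with
$$
\|a(t,\cdot)\|_{\mathcal A^{\gamma,s}}\le B,\qquad \|a(t,\cdot)-a(t',\cdot)\|_\infty\le B|t-t'|.
$$
Such fields are bounded by $B$ and are $B$-Lipschitz in $(x,y)$.

Put $P=P(\varepsilon e^{-BT})$. Theorems 4.1 and 4.2 of [5] approximate $z$ within $\varepsilon$ by compositions and by DNNs with, respectively,
$$
\mathfrak N\lesssim P\log P,\qquad \#\mathcal N\lesssim P^{s+1}\log^2P.\tag{3.1}
$$
Neither bound depends on $d_y$. The accompanying bound for the compositional norm of the DNNs has the form $\exp(C^{N(\varepsilon)})$.

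## 4 Main Results

The first result assumes no compositional structure.

**Theorem 4.1.** *Let $v:[-1,1]^d\to\mathbb R$ satisfy $\|v\|_{\rm Lip}\le1$. Let $\delta=2^{-b}$ be the largest power of two not exceeding $2^{-12}\eta\varepsilon d^{-2}$. There is a gate network $\mathcal N$ with*
$$
\|v-\mathcal N\|_\infty\le\varepsilon,\qquad \mathcal R(\mathcal N)\le1+\eta,\qquad \#\mathcal N\le C\eta^{-2}d^6b^2\big(S(v,\delta)+db^2\big).
$$
*The constant $C$ is absolute, and the weights are bounded by an absolute constant.*

Scaling the last factor gives $\mathcal R\le(1+\eta)\max\{1,\|v\|_{\rm Lip}\}$ for general $v$. Any sequence of representations converging uniformly to $v$ has $\liminf\mathcal R\ge\|v\|_{\rm Lip}$. For $\|v\|_{\rm Lip}\ge1$ the stability bound is therefore optimal up to the factor $1+\eta$.

**Corollary 4.2.** *Let $v\in\mathcal A^{\gamma,s}$ be a scalar function on $[-1,1]^d$, and put $d_*=\min\{d,N(\varepsilon)\}$. There is a gate network with error at most $\varepsilon$ and*
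$$
\mathcal R(\mathcal N)\le(1+\eta)\max\{1,\|v\|_{\rm Lip}\},\qquad \#\mathcal N\lesssim(d_*/\eta)^p\,\varepsilon^{-s}N(\varepsilon)^{s+1}|\log\varepsilon|^3 .
$$
*Here $p$ depends only on $\gamma$ and $s$. The implied constant depends also on a bound for $\|v\|_{\mathcal A^{\gamma,s}}$.*

Apart from $(d_*/\eta)^p$ and logarithms, this is the size in [5, Theorem 2.15]. That theorem also has a converse.

**Corollary 4.3.** *(a) Let $v$ be Lipschitz on $[-1,1]^d$. Suppose that, for every $\varepsilon$, it is approximated within $\varepsilon$ by a ReLU DNN of size $O(\varepsilon^{-1/\alpha})$, with depth polynomial in $|\log\varepsilon|$ and weights polynomially bounded in $1/\varepsilon$. Then $v\in\mathcal A^{\gamma,2}$ for $\gamma(r)=r^{\alpha'}$ and every $0<\alpha'<\alpha$.*

*(b) For functions $v_d$ on $[-1,1]^d$ with $\|v_d\|_{\rm Lip}\le1$, the following are equivalent.*

- *(i) They are approximated within every $\varepsilon$ by ReLU DNNs of size $\operatorname{poly}(d/\varepsilon)$ with weights bounded by $\exp(\operatorname{poly}(d/\varepsilon))$.*
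- *(ii) For some fixed $s$ and some fixed $\gamma$ of type (alg), $\|v_d\|_{\mathcal A^{\gamma,s}}\le\operatorname{poly}(d)$.*

For characteristics we obtain the uniform bound questioned in [5, Remark 4.4].

**Theorem 4.4.** *Let $B,T\ge1$, $a\in\mathfrak A(B)$ and $d_*=\min\{d_y,N(\varepsilon)\}$. There is a gate network that approximates $z_a$ within $\varepsilon$ on $[0,T]\times[-1,1]^m\times\mathcal Y$ and satisfies*
$$
\mathcal R(\mathcal N)\le25B^2e^{BT},\qquad \#\mathcal N\lesssim d_*^{\,p}\,P(\varepsilon)^{s+1}|\log\varepsilon|^3 .
$$
*The implied constant depends only on $B,T,m,s,\gamma$.*

For (exp), this size is $\varepsilon^{-(s+1)}$ times a power of $|\log\varepsilon|$, uniformly in $d_y$.

These constructions do not preserve the given representation. The next theorem shows that, for some representations, every Lipschitz-stable implantation is unstable.

**Theorem 4.5.** *There are absolute constants $c,C>0$ such that, for all $B\ge C$ and $n\ge1$, some 2-sparse representation $\mathbf g$ on $[-1,1]^{6n+1}$ has the following properties.*

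- *$\mathfrak N(\mathbf g)\le Cn$ and $\mathcal R(\mathbf g)\le B$. The components subject to implantation have Lipschitz norm at most $C$.*
- *Every $(\delta,K)$-implantation with $\delta\le c/B$ and $K\ge1$ represents a function whose Lipschitz constant is at least $(cB/K)^n$.*

This is a statement about the procedure. The function represented by $\mathbf g$ is itself linear.

We turn to size. The manifold width $\delta_k(\mathcal Z)$ of [6] is the infimum of the worst-case errors over continuous encoders $\mathcal Z\to\mathbb R^k$ and continuous decoders.

**Theorem 4.6.** *There are $c,d_0,\varepsilon_0>0$, depending only on $\gamma$ and $s$, with the following property. Let $T\ge2$, $B\ge\max\{49,1+\gamma(1)\}$, $d_y\ge d_0$ and $\varepsilon\le\varepsilon_0/B$. Put*
$$
P_*=P\big(\varepsilon e^{-(B-1)(T-3/2)}\big),\qquad W=\min\{d_y,P_*\},
$$
*and equip $\mathcal Z=\{z_a(T,0,\cdot):a\in\mathfrak A(B)\}$ with the uniform norm on $\mathcal Y$.*

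*(a) For some element of $\mathcal Z$, every representation with error at most $\varepsilon$ has complexity at least $cW$.*

*(b) The set $\mathcal Z$ contains at least $\exp(cWP_*^s)$ elements at mutual distance greater than $2\varepsilon$. Consequently, DNNs with $O(\log P_*)$ bits per weight need size $\gtrsim WP_*^s/\log P_*$ to reach error $\varepsilon$ for every element.*

*(c) One has $\delta_k(\mathcal Z)>\varepsilon$ for $k\le cWP_*^s$.*

For $d_y\ge P_*$ and fixed $B,T$, these bounds match both estimates in (3.1) up to logarithms. In the case (alg), the inherited rate $\alpha/(1+\alpha)$ and the size exponent $(1+s)(1+\alpha)/\alpha$ are thus optimal among bounds independent of $d_y$. The exponential dependence on $BT$ is necessary too, with asymptotically the same coefficient when $B$ and $T$ are both large.

For fixed $B,T$, the precision assumption in (b) covers the networks under discussion. By (2.2), the weights in Theorem 4.4 can be rounded to $O(|\log\varepsilon|)$ bits without changing the order of the error. The same holds for the nodal values that determine the implants in [5].

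## 5 Comments and Outlook

For (exp), Theorems 4.4 and 4.6 identify the dimension-independent size as $\varepsilon^{-(s+1)}$, up to logarithms, and show that uniformly stable networks attain it. For (alg) and very large $d_y$, the factor $d_*^p$ raises the exponent. We do not know whether this factor can be removed, and we have not optimized the powers of $d$.

Theorem 4.1 relies on the fact that (2.1) measures the tails themselves. It does not bound the product of the Lipschitz constants of the factors by a constant, and it does not cover $\eta=0$.

For fixed $d_y$, a gap between $P^s$ and $P^{s+1}$ remains. Theorem 4.6 does not address affine parameter dependence. Parts (b) and (c) also leave out weights that have unlimited precision and are chosen discontinuously.

The lower bounds pass to solutions of the transport equation. For the fields of § 6.5, take the convection field $-a(T-t,x,y)$, source zero, and an initial value equal to $x_1$ on $[-1,1]^m$. Then $u(T,0,y)$ is the first component of $z_a(T,0,y)$.

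## 6 Proofs for § 4

### 6.1 Technical Preparations

Adopt the hypotheses of Theorem 4.1 and write $S=S(v,\delta)$. Put $\eta'=1/\lceil8/\eta\rceil$. Choose $h=2^{-L}\in(\varepsilon/4,\varepsilon/2]$ and a power of two $J$ with $d<J\le2d$. The choice of $\delta$ gives
$$
16J^2\delta/h\le\eta'.\tag{6.1}
$$
Extend $v$ to $\mathbb R^d$ by $v(\operatorname{cl}x)$. Extend the function $u$ in (2.3) by $u(\operatorname{cl}(\delta\lfloor x/\delta\rfloor))$. Then $v$ is still 1-Lipschitz and $\|u-v\|_\infty\le2\delta$.

#### 6.1.1 A partition of unity with few terms

For $0\le\ell\le L$ let $h_\ell=2^{-\ell}$ and $\kappa_\ell=h_\ell/J$. For $0\le i<J$ consider the grid $i\kappa_\ell(1,\dots,1)+h_\ell\mathbb Z^d$. Let $q_{\ell,i}(x)$ be the lower corner of the cell containing $x$, and put
$$
r_{\ell,i}(x)=\min_j\operatorname{dist}(x_j,\ i\kappa_\ell+h_\ell\mathbb Z).
$$
For each coordinate, the distance is less than $\kappa_\ell/2$ for at most one $i$. Since $J>d$, some $i$ has $r_{\ell,i}(x)\ge\kappa_\ell/2$. Define
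$$
F_{\ell,-1}=0,\qquad F_{\ell,i}=\max_{i'\le i}\min\big\{1,(4r_{\ell,i'}/\kappa_\ell-1)_+\big\}.
$$
Then $F_{\ell,J-1}=1$, so the intervals $I_{\ell,i}=[F_{\ell,i-1},F_{\ell,i}]$ partition $[0,1]$. Their lengths $\varphi_{\ell,i}$ are $(8J/h_\ell)$-Lipschitz and vanish where $r_{\ell,i}\le\kappa_\ell/4$. Hence, for any function $w$,
$$
Q_\ell w(x)=\sum_i\varphi_{\ell,i}(x)\,w(q_{\ell,i}(x))
$$
is continuous and piecewise linear. Since $\sum_i\nabla\varphi_{\ell,i}=0$, we have, almost everywhere and for every number $c$,
$$
\|\nabla Q_\ell w(x)\|_1\le8J^2h_\ell^{-1}\max_i|w(q_{\ell,i}(x))-c|.\tag{6.2}
$$

For $\xi\in[0,h)^d$ set
$$
G_\xi(x)=Q_L[u(\cdot+\xi)](x-\xi),\qquad V_\xi(x)=Q_L[v(\cdot+\xi)](x-\xi).
$$
These are convex combinations of values at points within distance $h$ of $x$. Together with (6.1) and (6.2), this yields
$$
\|G_\xi\|_\infty\le1,\quad \|G_\xi-v\|_\infty\le h+2\delta\le\varepsilon,\quad |V_\xi|_{\rm Lip}\le8J^2,\quad |G_\xi-V_\xi|_{\rm Lip}\le\eta'.\tag{6.3}
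$$

#### 6.1.2 Logic at small amplitude

Amplifying the digits of $x$ to size one would cost a Lipschitz constant of order $1/h$. We avoid this by computing the correction at scale $h_\ell$ with signals of size comparable to $\kappa_\ell$.

**Lemma 6.1.** *There is a number $1\le\Gamma\le Cbd^3$ such that, for every $\xi$, the function $G_\xi/\Gamma$ is computed on $[-1,1]^d$ by $O(db(S+db^2))$ gates. Each gate is 1-Lipschitz on $\mathbb R^2$ and takes values in $[-1,1]$.*

**Proof:** Put $w=u(\cdot+\xi)$, and write $x$ for $x-\xi\in[-2,1]^d$. For $\ell\ge1$ let $\pi_{\ell,i,i'}$ be the length of $I_{\ell,i}\cap I_{\ell-1,i'}$. Then
$$
Q_Lw=\sum_i\varphi_{0,i}\,w(q_{0,i})+\sum_{\ell=1}^L\sum_{i,i'}\pi_{\ell,i,i'}\big[w(q_{\ell,i})-w(q_{\ell-1,i'})\big].\tag{6.4}
$$
There are at most $(L+1)J^2$ terms. A term of level $\ell$ has the form $\pi\Delta$, with $0\le\pi\le1$ and $\Delta\in\delta\mathbb Z$. Moreover $|\Delta|\le2h_\ell+4\delta<4h_\ell$. Thus
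$$
\Delta=4h_\ell\sum_{k=1}^{b+2}2^{-k}(\beta_k^+-\beta_k^-),\qquad\beta_k^\pm\in\{0,1\}.
$$
A Boolean circuit computes these bits from the indices of the cells involved. The corners lie in $\delta\mathbb Z^d$, so it suffices to add the constant $\delta\lfloor\xi/\delta\rfloor$, clip, apply the circuit (2.3), and subtract.

Fix the level and put $\rho=\kappa_\ell/4$. All gates below are 1-Lipschitz.

*The weight.* The identity
$$
\operatorname{dist}(t,H\mathbb Z)=H/2-\big|\operatorname{dist}(t,2H\mathbb Z)-H/2\big|
$$
computes distances to the dyadic grids in question, for bounded $t$, with $O(b)$ gates. Minima and maxima then give $r_{\ell,i}$ and
$$
\rho F_{\ell,i}=\max_{i'\le i}\min\{\rho,(r_{\ell,i'}-\rho)_+\}.
$$
Halving the corresponding quantity of the preceding level gives $\rho F_{\ell-1,i'}$. The length of an intersection is the positive part of the smaller right endpoint minus the larger left endpoint. The gate $((t-t')/2)_+$ therefore produces $\rho\pi/2$.

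*The cell index.* Let $t=x_j-i\kappa_\ell+4\in(0,8)$, and let $H\in[h_\ell,4]$ be a power of two. The function
$$
\operatorname{dist}(t-H/2,\,2H\mathbb Z)-H/2
$$
has modulus $\operatorname{dist}(t,H\mathbb Z)\ge r_{\ell,i}$. Off $H\mathbb Z$, it is positive exactly when the binary digit of $t$ of weight $H$ is one. Clip it to $[0,\rho]$. If $\pi>0$, then $r_{\ell,i}>\rho$, so the result is exactly $\rho$ times that digit. The same argument applies to the cell of level $\ell-1$.

*The logic.* Run the Boolean circuit with AND, OR and NOT replaced by $\min$, $\max$ and $t\mapsto\rho-t$. Its outputs $\tilde\beta_k^\pm$ always lie in $[0,\rho]$, and they equal $\rho\beta_k^\pm$ when $\pi>0$. Hence, also when $\pi=0$,
$$
\pi\Delta=32J\sum_k2^{-k}\Big(\min\{\rho\pi/2,\tilde\beta_k^+\}-\min\{\rho\pi/2,\tilde\beta_k^-\}\Big).
$$

So (6.4) is a linear combination of gate outputs, and the moduli of its coefficients sum to at most $64(L+1)J^3$. After division by this number, it is computed by a tree of gates $\lambda t+\lambda't'$ with $|\lambda|+|\lambda'|\le1$.

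All intermediate values are bounded by an absolute constant $C_0\ge1$. Divide the inputs by $C_0$ and replace each gate $g$ by $\operatorname{cl}(g(C_0\,\cdot)/C_0)$. This proves the assertion with $\Gamma=64C_0(L+1)J^3$.

At each level there are at most $2J$ cells, each costing $O(S+db^2)$ gates, and at most $J^2$ pairs, each costing $O(b)$ gates. Since $L\le b$, the size bound follows. $\square$

#### 6.1.3 Random shifts

**Lemma 6.2.** *Let $M=C_1bd^5/\eta'^2$, where $C_1$ is a sufficiently large absolute integer. There are shifts $\xi_1,\dots,\xi_M$ such that, on $[-1,1]^d$,*
$$
\Big|\sum_{l=k+1}^MG_{\xi_l}\Big|_{\rm Lip}\le M-k+3\eta'M\qquad(0\le k\le M).
$$

**Proof:** Let $\xi$ be uniform on $[0,h)^d$. The functions $\varphi_{L,i}(\zeta)$ and $o_i(\zeta)=\zeta-q_{L,i}(\zeta)$ are $h\mathbb Z^d$-periodic. Therefore
$$
\mathbb E\,V_\xi(x)=h^{-d}\int_{[0,h)^d}\sum_i\varphi_{L,i}(\zeta)\,v(x-o_i(\zeta))\,d\zeta .
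$$
This is an average of translates of $v$, so it is 1-Lipschitz.

Both $G_\xi$ and $V_\xi$ are locally affine away from the translates by $\xi$ of the hyperplanes
$$
x_j\in(\kappa_L/4)\mathbb Z,\qquad x_j\pm x_{j'}\in\kappa_L\mathbb Z\quad(j<j').\tag{6.5}
$$
A fixed point $x$ almost surely avoids these. By dominated convergence and (6.3),
$$
\mathbb E\,[\theta\cdot\nabla G_\xi(x)]\le1+\eta'\qquad\text{for all }\theta\in\{\pm1\}^d.
$$

Divide $[-1,1]^d$ into cubes $U$ of side $\delta^3$, and put
$$
Z_{U,\theta}(\xi)=\operatorname*{ess\,sup}_{x\in U}\ \theta\cdot\nabla G_\xi(x).
$$
Then $|Z_{U,\theta}|\le9J^2$. There are $d^2$ families in (6.5), and each translated family meets $U$ with probability at most $8\delta^3/\kappa_L$. If none meets $U$, the gradient is constant on $U$. Thus
$$
\mathbb EZ_{U,\theta}\le1+\eta'+144J^2d^2\delta^3/\kappa_L\le1+2\eta'.
$$

Take the $\xi_l$ independent. By Hoeffding's inequality and a union bound, the probability that
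$$
\sum_{l>k}Z_{U,\theta}(\xi_l)>(M-k)(1+2\eta')+\eta'M
$$
for some $k,U,\theta$ is at most
$$
M(4\delta^{-3})^d\exp\big(-\eta'^2M/(162J^4)\big).
$$
The logarithm of the prefactor is at most $\log C_1+O(bd)$, while the exponent is at most $-cC_1bd$. The probability is therefore less than one for large $C_1$. Maximizing over $\theta$ proves the claim. $\square$

### 6.2 Proof of Theorem 4.1

Increase $C_1$ so that $\Gamma\le\eta'^2M$, and put $M_0=\eta'M$. The network consists of $M$ consecutive blocks. Between blocks, its state is the input $x$ and one register $\mu\in[-1,1]$, starting from $\mu_0=0$.

Block $k$ copies $x$ and $\mu_{k-1}$ while it computes $w_k=G_{\xi_k}(x)/\Gamma$ by Lemma 6.1. It then sets
$$
\mu_k=\operatorname{cl}\Big(\frac{(M_0+k-1)\mu_{k-1}+\Gamma w_k}{M_0+k}\Big)\tag{6.6}
$$
and discards its working variables. The last factor outputs $(1+\eta')\mu_M$.

When a block is run from its beginning, the argument in (6.6) is a convex combination of numbers in $[-1,1]$, so no clipping occurs. The network therefore computes $M^{-1}\sum_kG_{\xi_k}$. By (6.3), this is within $\varepsilon$ of $v$.

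The gate (6.6) has Lipschitz constant at most $1+\Gamma/M_0\le1+\eta'$. Hence every factor has Lipschitz norm at most $1+\eta'$.

Now take a tail that starts anywhere in block $k$, at an arbitrary state. The remaining gates of that block make $w_k$ a 1-Lipschitz function of the state. Hence $(M_0+k)\mu_k$ has Lipschitz constant at most $M_0+k+\Gamma$. All later blocks are run from their beginning, so the tail equals
$$
\frac1M\Big((M_0+k)\mu_k+\sum_{l>k}G_{\xi_l}(x)\Big).
$$
By Lemma 6.2, its Lipschitz constant is at most
$$
\frac{M_0+k+\Gamma+M-k+3\eta'M}{M}\le1+5\eta'\le1+\eta.
$$
The size is $M$ times that in Lemma 6.1, and all weights used are bounded by an absolute constant. $\square$

### 6.3 Proofs of Corollaries 4.2 and 4.3 and of Theorem 4.4

**Corollary 4.2.** We use only the following consequence of $v\in\mathcal A^{\gamma,s}$:

(H) For each $\delta\le1/2$ there is an $s$-sparse representation with error at most $\delta$, complexity $\lesssim N(\delta)$ and $\mathcal R\lesssim1$.

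Dividing by $\max\{1,\|v\|_{\rm Lip}\}$, we may assume $\|v\|_{\rm Lip}\le1$. The representation with error $\varepsilon/4$ depends on $\lesssim d_*$ variables. Setting all other variables to zero changes $v$ by at most $\varepsilon/2$ and does not increase its Lipschitz norm.

Apply Theorem 4.1 to this restriction, with error $\varepsilon/2$. Lemma A.1(a) gives
$$
S\lesssim\delta^{-s}N(\delta)^{s+1}|\log\delta|,\qquad\text{where }\delta\gtrsim\eta\varepsilon/d_*^2.
$$
For both growth types, $N(\delta)/N(\varepsilon)$ is bounded by a constant times a power of $\varepsilon/\delta$. This gives the stated size. $\square$

**Corollary 4.3.** In (a), Lemma A.1(b) and Theorem 4.1 give 2-sparse representations with bounded $\mathcal R$ and complexity $\varepsilon^{-1/\alpha}$ times a power of $|\log\varepsilon|$. This proves (a).

Under (i), the same two results give $\mathcal R\le2$ and complexity at most $(Cd/\varepsilon)^k$ for some $k$. Using the zero function for small complexities, we get $\|v_d\|_{\mathcal A^{\gamma,2}}\lesssim d$ for $\gamma(r)=r^{1/k}$.

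Under (ii), Lemma A.1(a) gives $S(v_d,\delta)\le\operatorname{poly}(d/\delta)$, and Theorem 4.1 yields (i). $\square$

**Theorem 4.4.** Let $X=1+2BT$ and $\eta=1/(BT)$. Choose a step $\tau\le1/X$ with $T/\tau\in\mathbb N$, and put $t_k=k\tau$. Each function
$$
(\zeta,\upsilon)\mapsto a_i\big(t_k,X\zeta,\operatorname{cl}(X\upsilon)\big)/(BX)
$$
on $[-1,1]^{m+d_y}$ has Lipschitz norm at most one and satisfies (H). Apply the proof of Corollary 4.2 and undo the scaling. This gives gate networks $\mathcal N_k$ on $[-X,X]^m\times\mathcal Y$ with
$$
\|\mathcal N_k-a(t_k,\cdot)\|_\infty\le\tau,\qquad|\mathcal N_k|_{\rm Lip}\le(1+\eta)B,\qquad\mathcal R(\mathcal N_k)\le2BX.
$$

Put $\lambda_k(t)=2B\min\{\tau,(t-t_k)_+\}$. Starting from $z=x$ and copying $t$ and $y$, perform the steps
$$
z\leftarrow\operatorname{cl}_X\Big(z+\operatorname{cl}_{\lambda_k(t)}\big(\tau\mathcal N_k(z,y)\big)\Big),\qquad0\le k<T/\tau .
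$$
On actual inputs the outer clipping is inactive. Since $|\mathcal N_k|\le2B$, the steps with $t_{k+1}\le t$ are Euler steps for a field perturbed by at most $\tau$. At most one further step moves $z$, and by at most $2B\tau$.

As $a$ is bounded and Lipschitz in $(t,x)$, Gronwall's inequality bounds the error by $C(B,T)\tau$. Choose $\tau$ to be a sufficiently small multiple of $\varepsilon$. Summing the sizes of the $T/\tau$ networks gives the size bound.

A tail that starts between two steps is Lipschitz in $(z,y)$ with constant at most
$$
\big(1+\tau(1+\eta)B\big)^{T/\tau}\le e^{BT+1}.
$$
Since $\sum_k|\lambda_k(t)-\lambda_k(t')|\le2B|t-t'|$, its constant in all variables is at most $3Be^{BT+1}$.

The remainder of a step that has already begun has constant at most $1+\max\{2\tau BX,2B\}\le3B$. So every tail has constant at most $9B^2e^{BT+1}\le25B^2e^{BT}$. Every factor has norm at most $2BX\le6B^2T$, which is smaller. $\square$

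### 6.4 Proof of Theorem 4.5

We use two identities for a logarithmic spiral whose derivatives at the origin piecewise linear functions cannot reproduce. Identify $\mathbb R^2$ with $\mathbb C$, with modulus $|\cdot|_2$, and put
$$
\phi(t)=t\,e^{\mathrm i\pi\log_2|t|},\qquad\nu(\zeta)=\operatorname{Re}\big(\zeta e^{-\mathrm i\pi\log_2|\zeta|_2}\big),
$$
with value zero at zero. Both maps are Lipschitz. They satisfy
$$
\phi(\lambda t)=\phi(\lambda)\phi(t),\qquad\nu(\phi(t))=t,
$$
and $\phi(1)=1$, $\phi(1/2)=-1/2$.

*The representation.* There are $n$ consecutive blocks acting on a register $t\in[-3,3]$, whose initial value is an input. Each block has six inputs of its own, $\lambda,\theta_1,\theta_2,\theta_3,\xi,\xi'\in[-1,1]$. It evaluates $\phi(t)$ once and computes
$$
\omega=\phi(\lambda t)-\phi(\lambda)\phi(t),\qquad E=\theta_1\operatorname{Re}\omega+\theta_2\operatorname{Im}\omega+\theta_3\big(\nu(\phi(t))-t\big),
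$$
$$
t\leftarrow\xi'+\operatorname{cl}(\xi+\Lambda E).
$$
Here $\Lambda\ge1$ enters only through an affine component. The output is the final register.

For each intermediate variable, take as its interval the range of its component on the preceding box. Enlarge this interval by one on each side if the component is subject to implantation. Implanted compositions are then well defined.

Since $E\equiv0$, a complete block returns $\xi+\xi'$ for every incoming register. A tail that contains the whole last block is therefore 2-Lipschitz. The other tails, and all factors, have norm at most $C\Lambda$. Choose $\Lambda=B/C$.

*One implanted block.* Let $\tilde\phi_1,\tilde\phi_2,\tilde\phi_3$ be the implants applied to $\lambda t$, $\lambda$ and $t$. Let $u_1,u_3\in\mathbb C$ be the right derivatives of $\tilde\phi_1,\tilde\phi_3$ at zero. For $\lambda>0$, the right derivative of the implanted $\omega$ at $t=0$ is
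$$
D_\lambda=\lambda u_1-\tilde\phi_2(\lambda)u_3 .
$$
Thus
$$
2D_{1/2}-D_1=\big(\tilde\phi_2(1)-2\tilde\phi_2(1/2)\big)u_3=(2+O(\delta))\,u_3.
$$
For small $\delta$, one of $D_1,D_{1/2}$ has modulus at least $|u_3|_2/2$. There are two cases.

- If $|u_3|_2\ge1/(2K)$, the real or imaginary part of this $D_\lambda$ has modulus at least $1/(6K)$.
- Otherwise, the right derivative of $\tilde\nu(\tilde\phi_3(t))-t$ at zero has modulus at least $1/2$.

In either case we can choose $\lambda$ and a signed coordinate vector $\theta$ so that the implanted function $\tilde E$ satisfies $\tilde E'(0+)\ge1/(6K)$. Also $|\tilde E(0)|\le C\delta$, because the exact components are Lipschitz and $E=0$.

The implant $\widetilde{\operatorname{cl}}$ has slope at least $1-2\delta\ge1/2$ near some $t_*\in(-1/2,1/2)$. Set
$$
\xi=t_*-\Lambda\tilde E(0),\qquad\xi'=-\widetilde{\operatorname{cl}}(t_*).
$$
Both lie in $[-1,1]$ when $\delta\le c/B$. With these inputs the block fixes $t=0$ and has right derivative at least $\Lambda/(12K)$ there.

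*All blocks.* The blocks have separate inputs, so these choices can be made simultaneously. Positive right derivatives at a common fixed point multiply. The implanted function therefore has Lipschitz constant at least $(\Lambda/(12K))^n$. $\square$

### 6.5 Proof of Theorem 4.6

The field will read tables of about $P_*^s$ entries, each entry of size about $1/P_*$. The address is recomputed before every reading. This keeps the tails bounded while the small entries add up.

Put
$$
\Lambda=e^{(B-1)(T-3/2)},\qquad K=\lfloor\Lambda/(64\varepsilon)\rfloor,\qquad r=1+\lceil1/\alpha\rceil,
$$
$$
n=\lfloor\gamma^{-1}(K)/(2C_2)\rfloor,\qquad q=\lfloor(Kn)^{1/r}\rfloor,\qquad w=\min\{d_y-rs,\ Kn\}.
$$
Here $C_2=C_2(r,s)\ge1$ bounds the complexity of one block in Step 2. For small $\varepsilon_0$ and large $d_0$ we have $n\ge1$, $w\ge4$, $q\le K$ and $(1+1/q)^r\le2$. Moreover $Kn$ and $q^r$ are comparable to $P_*$, and $w$ is comparable to $W$, with constants depending only on $\gamma$ and $s$.

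We use the parameters $y_1,\dots,y_w$ and $rs$ further parameters $p_{\mu\nu}$, with $\mu\le s$ and $\nu\le r$.

*Step 1: addresses and tables.* Let $\mathcal D=\{0,1/q,\dots,(q-1)/q\}$. Let $\operatorname{st}$ be the staircase function that equals $c$ within distance $1/(4q)$ of each $c\in\mathcal D$, is linear between these plateaus, and is constant beyond them. It is 2-Lipschitz. Define
$$
A_\mu(p)=\sum_{\nu=1}^rq^{1-\nu}\operatorname{st}(p_{\mu\nu}),\qquad V(p)=\min_{\mu,\nu}\Big(\frac1{4K}-\operatorname{dist}(p_{\mu\nu},\mathcal D)\Big)_+ .
$$
On each component of $\{V>0\}$, the address $A=(A_1,\dots,A_s)$ is a constant point of $\mathcal G=(q^{-r}\mathbb Z\cap[0,1))^s$. Each $g\in\mathcal G$ is attained at a point $p_g$ with $V(p_g)=1/(4K)$.

Let $\sigma=(\sigma_j(g))\in[-1,1]^{wq^{rs}}$. Since $q^{-r}\ge1/(Kn)$, the values $\sigma_j(g)/(4Kn)$ extend from $\mathcal G$ to a 1-Lipschitz function $\phi_j:[-1,1]^s\to[-1,1]$. Set
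$$
f_j=y_j\operatorname{cl}_{V(p)/n}\big(\phi_j(A(p))\big).
$$
The clipped factor is continuous, vanishes where $V=0$, and is $(1/n)$-Lipschitz on each component of $\{V>0\}$. Hence
$$
\|f_j\|_\infty\le\frac1{4Kn},\qquad|f_j|_{\rm Lip}\le\frac2n,\qquad f_j=\frac{y_j\sigma_j(g)}{4Kn}\ \text{ at }p=p_g.\tag{6.7}
$$

*Step 2: tamed sums.* Assign an index $j(k,l)\le w$ to each pair $k\le K$, $l\le n$, using every index at least $Kn/(2w)$ times. Put $H_k=\sum_{l=1}^nf_{j(k,l)}$.

Represent $H_k$ by $n$ consecutive blocks. Each block computes one summand afresh from the copied parameters and adds it to a register. Clip every component to $[-1,1]$ and use $V_+/n$ as the clipping level. Neither convention changes any value on actual inputs.

The Lipschitz constants of the factors in a block have product at most 16. The staircases contribute 2, and Horner's scheme for $A$ contributes $(1+1/q)^r\le2$. Multiplication by $y_j$ and the final addition contribute 2 each. All other components are 1-Lipschitz.

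By (6.7), a tail that starts between blocks has constant at most $1+n\cdot2/n=3$. Hence $\mathcal R\le48$. The representation is $s$-sparse, and its complexity is at most $C_2n+1\le\gamma^{-1}(K)$.

For $N<\gamma^{-1}(K)$, approximate $H_k$ by zero. Then $\gamma(N)\|H_k\|_\infty\le1/4$. Therefore $\|\lambda H_k\|_{\mathcal A^{\gamma,s}}\le49$ for all $|\lambda|\le1$.

*Step 3: the field.* Let $\psi(t)=(1-|2t-1|)_+$. Let $a_\sigma$ have first component
$$
\sum_{k=1}^K\psi(Kt-k+1)\,H_k(y)\quad(0\le t\le1),\qquad\min\{1,t-1\}\operatorname{cl}\big((B-1)x_1\big)\quad(1\le t\le T),
$$
and let its other components vanish. It is 1-Lipschitz in time. For $t\ge1$ it has a representation of complexity two with $\mathcal R\le B-1$. Since $\gamma(1)\le B-1$, it follows that $a_\sigma\in\mathfrak A(B)$.

Start the characteristic at $x=0$. At time one its first component is $(2K)^{-1}\sum_kH_k$, which has modulus at most $1/(8K)$. Put
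$$
\kappa=\Lambda/(8K)\in[8\varepsilon,16\varepsilon].
$$
If $\varepsilon_0\le1/16$, then $\kappa\le1/B$. The characteristic thus stays in the linear range of the clipping and is multiplied by $\Lambda$ during $[1,T]$. By (6.7), its first component at time $T$ and $p=p_g$ is
$$
Z_\sigma=\kappa\sum_{j=1}^w\omega_jy_j\sigma_j(g),\qquad\omega_j\ge\frac1{2w},\tag{6.8}
$$
where $\omega_j$ is the fraction of pairs assigned to $j$.

*Step 4: the three bounds.*

(a) Take $\sigma\equiv1$. Suppose an approximant ignores more than $w/2$ of the $y_j$. Moving these from $-1$ to $1$ changes (6.8) by more than $\kappa/2\ge4\varepsilon$. An approximant with error at most $\varepsilon$ therefore depends on at least $w/2$ variables, and its complexity is at least $w/2$.

(b) Let $M=wq^{rs}$. By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of $\{\pm1\}^M$. A greedy choice gives at least $e^{M/8}$ sign vectors, any two of which differ in more than $M/4$ places.

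Two such vectors $\sigma,\sigma'$ differ at some address $g$ in more than $w/4$ indices. With $y_j=\sigma_j(g)$, formula (6.8) gives
$$
Z_\sigma-Z_{\sigma'}>\kappa/4\ge2\varepsilon.
$$

These elements require different networks. Set $x$ and the unused parameters to zero. A DNN with $k\le M$ weights of $O(\log P_*)$ bits is then described by $O(k\log P_*)$ bits, including its graph. So some element needs $k\gtrsim M/\log P_*$.

(c) Let $k<M/2$. The $k$-skeleton of $[-1,1]^M$ is $(k-1)$-connected and symmetric. Extending over one hemisphere at a time gives an odd continuous map from the sphere $\mathbb S^k$ into it.

The characteristics depend continuously on $\sigma$. By the Borsuk–Ulam theorem, every continuous encoder into $\mathbb R^k$ assigns the same code to the elements for $\sigma$ and $-\sigma$, for some $\sigma$ in the skeleton. More than half of the entries of this $\sigma$ are $\pm1$, and the same is then true at some address $g$.

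Taking $y_j=\operatorname{sign}\sigma_j(g)$ in (6.8) gives $Z_\sigma-Z_{-\sigma}>4\varepsilon$. Hence $\delta_k(\mathcal Z)\ge2\varepsilon$. $\square$

## Appendix A

**Lemma A.1.** *Let $v:[-1,1]^d\to[-1,1]$ and $\delta=2^{-b}\le1/2$.*

*(a) Suppose an $s$-sparse representation with $\mathfrak N\le N$ and $\mathcal R\le B$, where $N,B\ge1$, approximates $v$ within $\delta/4$. Then*
$$
S(v,\delta)\le C_sN(B^2N/\delta)^s\log(BN/\delta).
$$

*(b) Suppose a ReLU DNN of size $k\ge1$ and depth $D$, with weights bounded by $A\ge1$, approximates $v$ within $\delta/4$. Then*
$$
S(v,\delta)\le CkD^2\log^2(kA/\delta).
$$

**Proof:** (a) Put $\delta'=\delta/(4BN)$. In the range of each component that is neither a copy nor constant, choose a $(\delta'/2)$-dense set of $O(B/\delta')$ points. Evaluate the composition, replacing each such value by a chosen point within $\delta'$ and storing the index of that point. At most $N$ factors are affected, so by (2.2) the output changes by at most $\delta/4$.

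A component of at most $s$ variables becomes a table with $O((B/\delta')^s)$ entries of $O(\log(B/\delta'))$ bits. A decoder followed by disjunctions implements it, with size of the order of the product of these numbers. An affine component needs one univariate table and one addition per variable, followed by a table for rounding. Finally, round the output to $\delta\mathbb Z\cap[-1,1]$.

(b) Both the intermediate values and the amplification of errors are bounded by $(2kA)^{O(D)}$. Fixed-point arithmetic with $O(D\log(kA/\delta))$ bits therefore evaluates the DNN within $\delta/4$. Each operation costs at most a constant times the square of this word length. Round the output as before. $\square$
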